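# Primal-Dual Accelerated Mirror Descent Needs Convexity on One Side Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual accelerated mirror-descent dynamics of Li, Zeng and Pavel on constrained bilinear saddle-point problems that are not convex-concave. Over compact convex sets, the unmodified dynamics approaches stationarity as soon as one of the two cost functions is strictly convex or affine. The other may be any smooth function, and no parameter depends on the problem. If the sets are polytopes, one cost is affine and the other is analytic or semialgebraic, then the primal value converges with a rate of $\mathcal O(1/t^2)$ for every damping parameter $r>2$. Examples show that convergence can fail when both costs are nonconvex, and that a curved constraint or a strongly concave inner problem can make the rate logarithmic. For nonconvex distributed optimization and two-network games, we obtain consensus errors of order $1/t^2$.

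## I. INTRODUCTION

Li, Zeng and Pavel [1] combined accelerated mirror descent [2], [3] with a primal-dual scheme to solve constrained bilinear saddle-point problems (BSPPs). For strictly convex costs, they proved a rate of $\mathcal O(1/t^2)$ for the duality gap. Their dynamics has two particular features. The coupling is evaluated at extrapolated points, and the dual states receive a correction that is normal to the constraint set. This correction was introduced so that saddle points correspond to equilibria. We observe that it also keeps the dual states bounded, with or without convexity. This raises the question of how much convexity the dynamics really needs.

Related accelerated primal-dual flows have been analyzed for affine constraints [4], [5] and with mirror maps [6]. Recent works establish trajectory convergence and $o(1/t^2)$ estimates [7], [8]. All of these results assume convexity on both sides and use energy functions centered at a saddle point, which a nonconvex problem need not have.

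Nonconvex-concave problems are usually treated by methods designed for them, such as two-time-scale descent-ascent [9] and proximal smoothing on one side [10] or both sides [11]. These methods allow general couplings and have discrete-time complexity bounds, but their parameters are tied to the smoothness constants. Primal-dual methods for nonconvex distributed optimization likewise tie their gains to the graph spectrum; see, e.g., [12]. For nonconvex minimization, inertial systems are studied in [13]–[15], and the rates in [14] depend on a Łojasiewicz exponent. Constraints are a real obstacle for methods that accumulate gradients in a dual state: follow-the-regularized-leader can stay away from stationarity on a smooth objective, although its Euclidean version converges for analytic objectives over polytopes [16]. We know of no convergence result for the flows in [1], [4]–[8] on nonconvex-concave problems.

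The contributions are as follows.

a) We prove that convexity on one side suffices for the dynamics of [1] to approach stationarity (Theorem 1). This holds for every $r>0$ and all admissible generating functions, and one need not know which side is convex. The proof compares one player with an average of its past and the other with an average of its future.

b) We prove a rate of $\mathcal O(1/t^2)$ for nonconvex-linear BSPPs with analytic or semialgebraic data over polytopes (Theorem 2). The exponent is sharp and independent of Łojasiewicz exponents. Three examples delimit the two theorems.

c) For the two distributed algorithms of [1] with compact local sets, we improve the consensus rate from $\mathcal O(1/t)$ to $\mathcal O(1/t^2)$ and remove all convexity assumptions from that estimate.

Section II collects background, and Section III describes the problem and the dynamics. Section IV contains the main results, Section V treats network problems, and Section VI concludes.

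## II. PRELIMINARY BACKGROUND

For a closed convex set $\Omega$, we write $\mathcal N_\Omega$, $P_\Omega$ and $\operatorname{ri}\Omega$ for its normal cone, Euclidean projection and relative interior. A polytope is a bounded polyhedron. The conjugate of $\psi$ is $\psi^*$, and $D_G(y_1,y_2)=G(y_1)-G(y_2)-\langle\nabla G(y_2),y_1-y_2\rangle$.

We call a set or map *definable* if it is globally subanalytic. Semialgebraic maps are definable, and so are restrictions to a polytope of maps that are real-analytic near it. We use three standard facts [17].

- Sets described by first-order formulas in definable data are definable.
- A definable family of nonempty sets has a definable selection.
- Near $0$, a definable $g:(0,1)\to\mathbb R$ either vanishes identically or is $C^1$ with $g(\sigma)\sim g_0\sigma^\alpha$, $g_0\ne0$, and $\sigma g'(\sigma)/g(\sigma)\to\alpha$. We call $\alpha$ the *order* of $g$.

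Hoffman's bound [18] states that if $K=\{\ell_1\ge0,\dots,\ell_J\ge0\}$ is nonempty and the $\ell_j$ are affine, then $\operatorname{dist}(\zeta,K)\le C\max_j(-\ell_j(\zeta))_+$ for all $\zeta$. We also need the finiteness principle of Fefferman and Shvartsman [19, Th. 1.1].

**Lemma 1.** Let $\mathcal C$ assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. Suppose that its restriction to every set of at most $2^m$ points has a $\Lambda$-Lipschitz selection. Then $\mathcal C$ has a $\gamma\Lambda$-Lipschitz selection, where $\gamma$ depends only on $m$.

## III. PROBLEM SETUP AND ALGORITHM

### A. Problem Formulation

The problem is
$$\min_{x\in X}\max_{y\in Y}\ L(x,y):=F(x)+x^{\rm T}Hy-G(y).\tag{1}$$
A pair $(x,y)\in X\times Y$ is *stationary* if
$$-\nabla F(x)-Hy\in\mathcal N_X(x),\qquad H^{\rm T}x-\nabla G(y)\in\mathcal N_Y(y).$$
When $F$ and $G$ are convex, the stationary pairs are the saddle points.

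**Assumption 1.** The sets $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ are nonempty, closed and convex. The functions $F,\psi$ are $C^1$ near $X$ with Lipschitz gradients on $X$, and the same holds for $G,\phi$ and $Y$. The generating functions $\psi,\phi$ are strongly convex on $X,Y$, and their conjugates are taken over these sets.

Assumption 1 is in force throughout. It imposes no convexity on $F$ or $G$.

### B. The Accelerated Dynamics

Given dual states $u,v$, put
$$\hat x=\nabla\psi^*(u),\quad \hat y=\nabla\phi^*(v),\quad n_x=u-\nabla\psi(\hat x),\quad n_y=v-\nabla\phi(\hat y).$$
The maps $\nabla\psi^*$ and $\nabla\phi^*$ are Lipschitz with values in $X$ and $Y$. The optimality conditions defining them give
$$\langle n_x,\hat x-\xi\rangle\ge0,\qquad\langle n_y,\hat y-\eta\rangle\ge0,\qquad\forall\xi\in X,\ \eta\in Y.\tag{2}$$
For $r>0$, the algorithm of [1] is
$$\begin{aligned}\dot x&=\tfrac rt(\hat x-x),&\dot u&=\tfrac tr\big[-\nabla F(x)-H\hat y-n_x\big],\\ \dot y&=\tfrac rt(\hat y-y),&\dot v&=\tfrac tr\big[-\nabla G(y)+H^{\rm T}\hat x-n_y\big],\end{aligned}\tag{3}$$
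with $x(0)=\nabla\psi^*(u_0)$ and $y(0)=\nabla\phi^*(v_0)$. We allow arbitrary $u(0)=u_0$ and $v(0)=v_0$.

The first equation means that $x(t)=r\int_0^1\sigma^{r-1}\hat x(\sigma t)\,d\sigma\in X$, and similarly for $y$. Substitution gives a Volterra equation for $(u,v)$ with Lipschitz data. By Picard iteration, (3) has a unique global solution, which depends continuously on parameters over bounded time intervals.

We mostly use logarithmic time. Set
$$s=r\log t,\qquad\beta=2/r,\qquad\epsilon(s)=r^2/t^2=r^2e^{-\beta s}.$$
With a prime denoting $d/ds$, (3) becomes
$$\begin{aligned}x'&=\hat x-x,&\epsilon u'&=-\nabla F(x)-H\hat y-n_x,\\ y'&=\hat y-y,&\epsilon v'&=-\nabla G(y)+H^{\rm T}\hat x-n_y.\end{aligned}\tag{4}$$
We consider (4) for $s\ge0$. A trajectory is *bounded* if $(u,v)$ is bounded. Then $\hat x,\hat y,n_x,n_y$ are bounded, and $x,y$ are bounded and Lipschitz in $s$. Constants $C$ may depend on the data and the trajectory, but not on time.

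The next assumption allows Lagrange multipliers in addition to compact constraints.

**Assumption 2.** After reordering coordinates, $(x,y)=(z,\lambda)$ and $X\times Y=Z\times\mathbb R^l$, with $Z$ compact and $l\ge0$. In these coordinates,
$$F+G=R(z)+a^{\rm T}\lambda,\qquad\psi+\phi=\pi(z)+\tfrac12\|\lambda\|^2,\qquad\begin{bmatrix}0&H\\-H^{\rm T}&0\end{bmatrix}=\begin{bmatrix}J&A^{\rm T}\\-A&0\end{bmatrix}.$$
Moreover, $Az^\circ=a$ for some $z^\circ\in\operatorname{ri}Z$.

**Remark 1.** Assumption 2 holds with $l=0$ whenever $X$ and $Y$ are compact. In general, $\lambda$ is a multiplier for the constraint $Az=a$, and the last requirement is Slater's condition.

## IV. MAIN RESULTS

We begin with two estimates that use no convexity of the costs. The first is proved in the Appendix.

**Lemma 2.** Under Assumption 2, every trajectory of (3) is bounded. If $r\ge2$, then $\|Az(t)-a\|=\mathcal O(1/t^2)$.

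The second compares each player with a moving point, as in dynamic regret analysis [20].

**Lemma 3.** Consider a bounded trajectory. Let $0\le s_1\le s_2$, and let $\xi,\eta$ be paths on $[s_1,s_2]$ whose norms and Lipschitz constants are at most $\Lambda$. Then
$$\Big|\int_{s_1}^{s_2}\langle\nabla F(x)+H\hat y+n_x,\hat x-\xi\rangle\,ds\Big|\le C(1+\Lambda)\epsilon(s_1),\tag{5}$$
$$\Big|\int_{s_1}^{s_2}\langle\nabla G(y)-H^{\rm T}\hat x+n_y,\hat y-\eta\rangle\,ds\Big|\le C(1+\Lambda)\epsilon(s_1).\tag{6}$$
If $r\ge2$ and $\eta$ is constant, then also
$$\Big|\int_{s_1}^{s_2}e^{s-s_2}\langle\nabla G(y)-H^{\rm T}\hat x+n_y,\hat y-\eta\rangle\,ds\Big|\le C(1+\Lambda)\epsilon(s_2).\tag{7}$$

*Proof:* Let $E=\psi^*(u)-\langle u,\xi\rangle$, so that $|E|\le C(1+\Lambda)$. By (4), the integrand in (5) equals
$$-\epsilon\langle u',\hat x-\xi\rangle=-\epsilon E'-\epsilon\langle u,\xi'\rangle.$$
Integrate the first term by parts, and use that $\epsilon$ decreases with $\int_{s_1}^\infty\epsilon=\epsilon(s_1)/\beta$. This gives (5), and (6) is symmetric. For (7), integrate by parts in the same way against the nondecreasing weight $e^{s-s_2}\epsilon(s)$. $\square$

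### A. Convergence under One-Sided Convexity

**Assumption 3.** $G(y)=G_0(Qy)+b^{\rm T}y$, where $Q$ is a matrix, and $G_0$ is $C^1$ near $QY$ and strictly convex on $QY$.

This covers strictly convex costs ($Q=I$), affine costs ($Q=0$), and the mixed case arising in Section V-B.

**Theorem 1.** Let Assumption 3 hold and $r>0$. Consider a bounded trajectory of (3); under Assumption 2 this is any trajectory.

(i) For every cluster point $(\bar x,\bar y)$ of $(x(t),y(t))$ as $t\to\infty$, there is $\tilde y\in Y$ with $Q\tilde y=Q\bar y$ such that $(\bar x,\tilde y)$ is stationary.

(ii) If $G$ is strictly convex, the distance from $(x(t),y(t))$ to the stationary set tends to zero. If this set is also finite, $(x(t),y(t))$ converges.

The same statements hold with the roles of the players exchanged.

*Proof:* *Step 1: a dissipation estimate.* Define the future averages
$$\eta(s)=\int_0^\infty e^{-\sigma}\hat y(s+\sigma)\,d\sigma,\qquad y^+(s)=\int_0^\infty e^{-\sigma}y(s+\sigma)\,d\sigma,$$
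$$\Gamma(s)=\int_0^\infty e^{-\sigma}G(y(s+\sigma))\,d\sigma,\qquad\Delta(s)=\int_0^\infty e^{-\sigma}D_G(y(s+\sigma),y(s))\,d\sigma.$$
Then $\eta\in Y$, $\Delta\ge0$, $\eta'=\eta-\hat y$ and $\Gamma'=\Gamma-G(y)$.

We compare $\hat x$ with its past average $x$, and $\hat y$ with its future average $\eta$. The coupling terms then form a total derivative:
$$\langle H\hat y,\hat x-x\rangle-\langle H^{\rm T}\hat x,\hat y-\eta\rangle=\hat x^{\rm T}H\eta-x^{\rm T}H\hat y=(x^{\rm T}H\eta)'.$$
Since $\hat y=y+y'$, integration by parts gives $\eta=2y^+-y$. Hence $\hat y-\eta=y'+2(y-y^+)$. The definition of $\Delta$ gives $\langle\nabla G(y),y-y^+\rangle=\Delta-\Gamma'$. Therefore the bounded function
$$V=F(x)+x^{\rm T}H\eta+G(y)-2\Gamma$$
satisfies
$$V'+2\Delta=\langle\nabla F(x)+H\hat y,\hat x-x\rangle+\langle\nabla G(y)-H^{\rm T}\hat x,\hat y-\eta\rangle.$$
The paths $x$ and $\eta$ are bounded and Lipschitz. Adding (5), with $\xi=x$, to (6) yields
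$$\int_0^\infty\big[2\Delta+\langle n_x,\hat x-x\rangle+\langle n_y,\hat y-\eta\rangle\big]\,ds<\infty.\tag{8}$$
By (2), all three terms are nonnegative.

*Step 2: consequences of (8).* The function $\Delta$ is Lipschitz and integrable, so it tends to zero. Its integrand is nonnegative and Lipschitz in $\sigma$, uniformly in $s$. Thus $D_G(y(s+\sigma),y(s))\to0$ for each $\sigma\ge0$. Strict convexity of $G_0$ and compactness give
$$Q\big(y(s+\sigma)-y(s)\big)\to0,\qquad\nabla G(y(s+\sigma))-\nabla G(y(s))\to0\tag{9}$$
as $s\to\infty$. By shifting $s$, this holds for every real $\sigma$.

Let $\bar n(s)=\int_0^se^{\sigma-s}n_y(\sigma)\,d\sigma$, and substitute $n_y=H^{\rm T}\hat x-\nabla G(y)-\epsilon v'$. The first term contributes $H^{\rm T}x(s)+o(1)$. The second contributes $-\nabla G(y(s))+o(1)$, by (9) and dominated convergence. The third contributes $o(1)$, by integration by parts. Thus
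$$\bar n(s)=H^{\rm T}x(s)-\nabla G(y(s))+o(1).\tag{10}$$
Next, put
$$\Theta(s)=\int_0^se^{\sigma-s}\langle n_y(\sigma),\hat y(\sigma)-\hat y(s)\rangle\,d\sigma.$$
The integrand is nonnegative by (2). Tonelli's theorem and (8) give $\int_0^\infty\Theta=\int_0^\infty\langle n_y,\hat y-\eta\rangle<\infty$. For any $x^\circ\in X$ and $y^\circ\in Y$, (2) also gives
$$\langle n_x,x^\circ-x\rangle\le\langle n_x,\hat x-x\rangle,\qquad\langle\bar n,y^\circ-\hat y\rangle\le\Theta.\tag{11}$$
Both right-hand sides are integrable on $[0,\infty)$.

*Step 3: passage to the limit.* Let $s_j\to\infty$ with $(x(s_j),y(s_j))\to(\bar x,\bar y)$, and fix $\delta\in(0,1)$. Along a subsequence, the mean of $\hat y$ over $[s_j,s_j+\delta]$ converges to some $y_\delta\in Y$. From $\hat y=y+y'$ and (9), we get $Qy_\delta=Q\bar y$.

On these intervals, $(x,y)=(\bar x,\bar y)+\mathcal O(\delta)+o(1)$ as $j\to\infty$. The mean of $\epsilon u'$ tends to zero by integration by parts. So the mean of $n_x$ is $-\nabla F(\bar x)-Hy_\delta+\mathcal O(\delta)+o(1)$. Averaging (11) and using (10), we obtain
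$$\langle-\nabla F(\bar x)-Hy_\delta,x^\circ-\bar x\rangle\le C\delta,\qquad\langle H^{\rm T}\bar x-\nabla G(\bar y),y^\circ-y_\delta\rangle\le C\delta.$$
Here $C$ may depend on $x^\circ,y^\circ$ but not on $\delta$.

Let $\tilde y$ be a cluster point of $y_\delta$ as $\delta\to0$. Then $Q\tilde y=Q\bar y$, so $\nabla G(\tilde y)=\nabla G(\bar y)$. The last two inequalities show that $(\bar x,\tilde y)$ is stationary, which proves (i).

Part (ii) follows by taking $Q=I$, since the cluster set of a bounded continuous curve is connected. Finally, exchanging the players and replacing $H$ by $-H^{\rm T}$ preserves both (3) and stationarity. $\square$

**Remark 2.** Testing a monotone relation against future values is the idea behind the noncausal multipliers of Zames and Falb [21]. Here the future enters only the analysis.

**Remark 3.** Theorem 1 fails for the standard descent-ascent flow. Take $L=-x^2/2+xy-y^2/4$ on $[-1,1]\times[-2,2]$. The origin is the only stationary point. It repels the standard flow, whose Jacobian there has trace and determinant $1/2$. Under (3), $(x(t),y(t))$ converges to it from every initial state.

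### B. The Accelerated Rate

In the convex case, rates come from the inequality $\langle\nabla f(k),k-k^\star\rangle\ge f(k)-f(k^\star)$. Lemma 3 lets us replace $k^\star$ by a target that depends on $k$, provided that the dependence is uniformly Lipschitz. The next lemma supplies such targets. It is related to the Bochnak–Łojasiewicz inequality [22] and to quasar-convexity [23], both of which use a fixed center. Its proof is in the Appendix.

**Lemma 4.** Let $K\subset\mathbb R^m$ be a polytope, and let $f$ be $C^1$ near $K$ with $f$ and $\nabla f$ definable on $K$. Put $S_c=\{k\in K:c\le f(k)\le5c\}$. For each $\rho\in(0,1)$, there are $c_0,\Lambda>0$ such that, for every $c\in(0,c_0]$, some $\Lambda$-Lipschitz map $T_c:S_c\to K$ satisfies
$$\langle\nabla f(k),k-T_c(k)\rangle\ge\rho f(k),\qquad\forall k\in S_c.$$

Now let $X$ be a polytope, $Y$ a polyhedron, and $G(y)=b^{\rm T}y$. Given a bounded trajectory, choose a polytope $Y_0\subset Y$ containing all values of $\hat y$. If $Y$ is bounded, take $Y_0=Y$. Define
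$$h(x)=\max_{y\in Y_0}\langle H^{\rm T}x-b,y\rangle,\qquad\Phi(x)=F(x)+h(x)=\max_{y\in Y_0}L(x,y),$$
$$\operatorname{gap}(x)=\max_{\xi\in X}\big\{\langle\nabla F(x),x-\xi\rangle+h(x)-h(\xi)\big\}.$$
The gap is continuous and nonnegative on $X$. It vanishes exactly at the stationary points of $\Phi$ over $X$.

**Theorem 2.** In this setting, suppose that $F$ and $\nabla F$ are definable on $X$, and let $r>2$. Then there is a stationary value $\Phi_\infty$ of $\Phi$ over $X$ such that
$$|\Phi(x(t))-\Phi_\infty|=\mathcal O(1/t^2),\qquad\operatorname{gap}(x(t))=\mathcal O(1/t).$$

*Proof:* *Step 1: lifting to a polytope.* Define $\theta$ by
$$\theta'=\langle H^{\rm T}\hat x-b,\hat y\rangle-\theta,$$
with $\theta=h(x)$ at $s=0$, and put $d=\theta-h(x)$. For $\eta\in Y_0$, (7) and (2) give
$$\Big[e^{s-s_2}\big(\langle H^{\rm T}x-b,\eta\rangle-\theta\big)\Big]_{s_1}^{s_2}=\int_{s_1}^{s_2}e^{s-s_2}\langle H^{\rm T}\hat x-b,\eta-\hat y\rangle\,ds\le C\epsilon(s_2).$$
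Choosing $\eta$ to attain $h(x(s_2))$ yields
$$d(s_2)\ge e^{s_1-s_2}d(s_1)-C\epsilon(s_2).\tag{12}$$
With $s_1=0$, this gives $d\ge-C\epsilon$.

Take $M$ larger than $\sup\theta$ and $\max_Xh$, and set
$$K=\{(\xi,\vartheta):\xi\in X,\ h(\xi)\le\vartheta\le M\},\qquad f(\xi,\vartheta)=F(\xi)+\vartheta.$$
The set $K$ is a polytope. The path $k=(x,\max\{\theta,h(x)\})$ is Lipschitz, lies in $K$, and differs from $(x,\theta)$ by $\mathcal O(\epsilon)$.

Let $\zeta=(\xi,\vartheta)$ be any $\Lambda$-Lipschitz path in $K$. We have
$$(F(x)+\theta)'=\langle\nabla F(x)+H\hat y,\hat x-\xi\rangle+\langle\nabla F(x),\xi-x\rangle+\langle H^{\rm T}\xi-b,\hat y\rangle-\theta,$$
and $\langle H^{\rm T}\xi-b,\hat y\rangle\le h(\xi)\le\vartheta$. By (5) and (2),
$$f(k(s_2))-f(k(s_1))\le\int_{s_1}^{s_2}\langle\nabla f(k),\zeta-k\rangle\,ds+C(1+\Lambda)\epsilon(s_1).\tag{13}$$

*Step 2: decay of the lifted value.* Taking $\zeta=k$ in (13) shows that $f(k(s))$ has a limit $\Phi_\infty$. It also shows that $W=f(k)-\Phi_\infty$ satisfies, for some $C_1>0$,
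$$W(s_2)\le W(s_1)+C_1\epsilon(s_1)\quad(s_2\ge s_1),\qquad W\ge-C_1\epsilon.\tag{14}$$
Since $\beta<1$, we can choose $\rho\in(\beta,1)$ and $\delta\in(0,1)$ with $e^{\beta\delta}<1+\rho\delta$. We claim that, for all large $s$,
$$(1+\rho\delta)W(s+\delta)\le W(s)+C\epsilon(s).\tag{15}$$
If $W(s+\delta)\le2C_1\epsilon(s)$, this follows from (14). Otherwise put $c=W(s+\delta)/2>C_1\epsilon(s)$. If $W(s)\ge4c$, then (15) is immediate.

In the remaining case, (14) gives $c\le W\le5c$ on $[s,s+\delta]$. Apply Lemma 4 to $f-\Phi_\infty$, noting that $c\le c_0$ for large $s$. The path $\zeta=T_c(k)$ has a Lipschitz constant independent of $s$. Hence (13) and (14) give
$$W(s+\delta)-W(s)\le-\rho\int_s^{s+\delta}W+C\epsilon(s)\le-\rho\delta W(s+\delta)+C\epsilon(s),$$
which proves the claim.

Dividing (15) by $(1+\rho\delta)\epsilon(s+\delta)$, we get
$$\frac{W(s+\delta)}{\epsilon(s+\delta)}\le\frac{e^{\beta\delta}}{1+\rho\delta}\Big(\frac{W(s)}{\epsilon(s)}+C\Big).$$
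The factor is less than one, so $W/\epsilon$ is bounded above. Together with (14), this gives $|W|\le C\epsilon$.

*Step 3: return to $\Phi$.* With $\zeta=(x,h(x))$, the integrand in (13) equals $-d_+$. Thus $\int_s^{s+1}d_+\le C\epsilon(s)$. Integrating (12), with $s_1=s$, over $s_2\in[s,s+1]$ gives $d(s)\le C\epsilon(s)$. Since $\Phi(x)-\Phi_\infty=W-d_+$, the first estimate follows.

Finally, fix $s$, let $\xi$ attain $\operatorname{gap}(x(s))$, and take the constant path $\zeta=(\xi,h(\xi))$. The function $\langle\nabla f(k),k-\zeta\rangle$ is $C$-Lipschitz in time and is at least $\operatorname{gap}(x(s))$ at time $s$. Applying (13) on $[s,s+\sqrt{\epsilon(s)}]$ gives
$$\sqrt{\epsilon(s)}\operatorname{gap}(x(s))\le C\epsilon(s).$$
This is the second estimate. Every cluster point of $x$ therefore has zero gap and value $\Phi_\infty$. $\square$

### C. Sharpness

In this subsection the generating functions are $\frac12\|\cdot\|^2$, so $\hat x=P_X(u)$ and $\hat y=P_Y(v)$.

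**Remark 4.** The exponent $2$ in Theorem 2 cannot be raised. For $L=xy$ on $[-1,1]^2$ and $(u_0,v_0)=(1/2,0)$, one has $u=\frac12\cos(t^2/(2r))$. Integration by parts gives
$$\Phi(x(t))=|x(t)|=\frac{r^2}{2t^2}\Big|\sin\frac{t^2}{2r}\Big|+o(1/t^2).$$
The theorem also fails for $r<2$. Indeed, for $F(x)=x$ on $[0,1]$, $H=0$ and $u_0=1$, the function $t^rx(t)$ is positive and nondecreasing for $t>0$.

**Example 1 (convexity cannot be dropped on both sides).** Let $X=Y$ be the unit disk in $\mathbb C=\mathbb R^2$. Take $F=G=-\frac12|\cdot|^2$, $H=\frac14I$, $u_0=1$ and $v_0=i$. By uniqueness, $v=iu$ and $y=ix$ for all time, with $\epsilon u'=x-\frac i4\hat x-n_x$.

For small $t>0$ we have $|u|>1$. Write $u=\nu\hat x$ and $x=\varrho e^{i\varphi}\hat x$. While $\nu>1$ and $\varrho>0$,
$$\epsilon\nu'=\varrho\cos\varphi+1-\nu,\qquad \varrho'=\cos\varphi-\varrho,\qquad\varphi'=-\frac{\sin\varphi}{\varrho}-\frac{\varrho\sin\varphi-1/4}{\epsilon\nu}.$$
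For small $t>0$ the trajectory lies in the region $\{\nu>1,\ \varrho>1/2,\ |\varphi|<\pi/3\}$. It cannot leave this region. At $\varphi=\pm\pi/3$, the derivative $\varphi'$ points strictly inward, because $\sqrt3/4>1/4$. On the remaining faces, $\varrho'>0$ and $\nu'>0$, respectively.

A stationary pair with $y=ix$ satisfies $(1-i/4)x\in\mathcal N_X(x)$, which forces $x=0$. Since $|x(t)|>1/2$, no cluster point is stationary, for any $r>0$.

**Example 2 (a curved constraint destroys the rate).** Let $X$ be the unit disk in $\mathbb R^2$, $Y=[-1,1]$, $H=0$, $G=0$ and $F=-\frac12\|x\|^2+\frac14x_2^4$. Start at any $u_0\in X$ with positive coordinates. Then
$$\epsilon u'=g-(\|u\|-1)_+\hat x,\qquad g=(x_1,\,x_2-x_2^3).$$
Since $\|g\|\le1$, we have $\|u\|\le2$. The coordinates of $u$ and $x$ stay positive, because $\dot u_i\ge-\frac tru_i$ as long as they are positive. Thus $u_i\le2\hat x_i$ and $\epsilon u_i'\ge g_i-\hat x_i$.

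For $I_i=(1+2\beta\epsilon)x_i+\epsilon u_i$, these inequalities give $I_i'\ge g_i-x_i-2\beta(1+\beta)\epsilon x_i$. Hence
$$I_1'\ge-C\epsilon I_1,\qquad I_2'\ge-I_2^3-C\epsilon I_2.$$
Therefore $\inf I_1>0$ and $I_2^{-2}\le C(1+s)$, while $x_i=I_i+\mathcal O(\epsilon)$. The only stationary point of $F$ over $X$ with $x_1>0$ is the global minimizer $(1,0)$. By Theorem 1, $x(t)$ converges to it. Nevertheless, for every $r>0$ there is $c>0$ such that, for large $t$,
$$F(x(t))-\min_XF\ge x_2(t)^4/4\ge c/\log^2t.$$

**Example 3 (a strongly concave inner problem destroys the rate).** Let $X=Y=[-1,1]$, $u_0=v_0=1/2$, and
$$L=-x^2/2+\kappa x^4/4+xy-y^2/2,\qquad\kappa>0.$$
The primal function $\max_YL=\kappa x^4/4$ is convex, and the origin is the only stationary pair. By Theorem 1, $(x(t),y(t))\to0$. However, for every $r>0$ and all sufficiently small $\kappa$, there is $c>0$ with $x(t)^4\ge c/\log^2t$ for large $t$. This is proved in the Appendix.

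## V. DISTRIBUTED APPLICATIONS

We now turn to the two network algorithms of [1]. All graphs are undirected and connected. Each local cost is $C^1$ near its local set, with a Lipschitz gradient on that set.

### A. Constrained Distributed Optimization

Let $\boldsymbol L=\mathcal L\otimes I_p$, where $\mathcal L$ is the graph Laplacian. The agents minimize $f(\boldsymbol x)=\sum_if_i(x_i)$ subject to $\boldsymbol L\boldsymbol x=0$ and $x_i\in\Omega_i$. The algorithm of [1, Sec. V-A] is (3) with Euclidean generating functions and
$$F=f+\tfrac12\boldsymbol x^{\rm T}\boldsymbol L\boldsymbol x,\quad H=\boldsymbol L,\quad G=0,\quad X=\textstyle\prod_i\Omega_i,\quad Y=\mathbb R^{pn}.$$

**Corollary 1.** Let the $\Omega_i$ be compact and convex with $\bigcap_i\operatorname{ri}\Omega_i\neq\emptyset$, and let $r\ge2$. The $f_i$ may be nonconvex.

(i) All states are bounded, and $\|\boldsymbol L\boldsymbol x(t)\|=\mathcal O(1/t^2)$.

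(ii) Every cluster point of $\boldsymbol x(t)$ has the form $(\bar x,\dots,\bar x)$, where $\bar x$ is stationary for $\sum_if_i$ over $\bigcap_i\Omega_i$.

(iii) Suppose also that $r>2$, each $\Omega_i$ is a polytope, and each $f_i$ is analytic or semialgebraic near $\Omega_i$. Then $f(\boldsymbol x(t))$ converges to a stationary value with a rate of $\mathcal O(1/t^2)$.

*Proof:* Assumption 2 holds with $A=\boldsymbol L$ and $a=0$, so Lemma 2 gives (i). By Theorem 1, each cluster point satisfies $\boldsymbol L\bar{\boldsymbol x}=0$ and $-\nabla f(\bar{\boldsymbol x})-\boldsymbol L\tilde{\boldsymbol y}\in\mathcal N_X(\bar{\boldsymbol x})$ for some $\tilde{\boldsymbol y}$. Summing the blocks eliminates $\tilde{\boldsymbol y}$ and gives (ii). Part (iii) follows from Theorem 2, (i) and (ii), because $|\Phi(\boldsymbol x)-f(\boldsymbol x)|\le C\|\boldsymbol L\boldsymbol x\|$ on $X$. $\square$

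### B. Two-Network Bilinear Zero-Sum Games

Two networks play a game with payoff
$$U(\boldsymbol x,\boldsymbol y)=\textstyle\sum_if_i(x_i)+\boldsymbol x^{\rm T}B\boldsymbol y-\sum_jg_j(y_j),$$
subject to $x_i\in X_i$, $y_j\in Y_j$, $\boldsymbol L_1\boldsymbol x=0$ and $\boldsymbol L_2\boldsymbol y=0$. The algorithm of [1, Sec. V-B] is (3) applied to
$$\min_{\boldsymbol x,\boldsymbol\mu}\max_{\boldsymbol y,\boldsymbol\lambda}\ U+\boldsymbol\lambda^{\rm T}\boldsymbol L_1\boldsymbol x-\boldsymbol\mu^{\rm T}\boldsymbol L_2\boldsymbol y+\tfrac12\boldsymbol x^{\rm T}\boldsymbol L_1\boldsymbol x-\tfrac12\boldsymbol y^{\rm T}\boldsymbol L_2\boldsymbol y,$$
with Euclidean generating functions for the multipliers.

**Corollary 2.** Let the local sets be compact and convex, with $\bigcap_i\operatorname{ri}X_i$ and $\bigcap_j\operatorname{ri}Y_j$ nonempty, and let $r\ge2$.

(i) With no convexity of the costs, all states are bounded and $\|\boldsymbol L_1\boldsymbol x(t)\|+\|\boldsymbol L_2\boldsymbol y(t)\|=\mathcal O(1/t^2)$.

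(ii) If the costs of either network are strictly convex, every cluster point of $(\boldsymbol x(t),\boldsymbol y(t))$ is a consensus pair satisfying the first-order Nash conditions of the game.

*Proof:* Assumption 2 holds with $Az=(\boldsymbol L_1\boldsymbol x,\boldsymbol L_2\boldsymbol y)$ and $a=0$, which gives (i). For (ii), suppose by symmetry that the $g_j$ are strictly convex. Assumption 3 then holds with $Q(\boldsymbol y,\boldsymbol\lambda)=\boldsymbol y$. Apply Theorem 1 and sum the stationarity conditions within each network. $\square$

## VI. CONCLUSION

The dynamics of [1] needs convexity of only one cost to approach stationarity, and of neither cost to enforce affine constraints at the rate $\mathcal O(1/t^2)$. On definable nonconvex-linear problems over polytopes, its primal value retains this rate as well. All rates refer to the time variable of [1], and we make no claim about discretizations. We have not settled the endpoint $r=2$ in Theorem 2, or whether Assumption 3 can be weakened to plain convexity of $G$.

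## APPENDIX

*Proof of Lemma 2:* Split $(u,v)$ into $(w,\omega)$ according to $(z,\lambda)$, and put $\hat z=\nabla\pi^*(w)$. In the time $\tau=t^2/(2r)$,
$$\frac{dw}{d\tau}=-w-A^{\rm T}\omega+g,\qquad\frac{d\omega}{d\tau}=A(\hat z-z^\circ),$$
where $g=\nabla\pi(\hat z)-\nabla R(z)-J\hat z$. Since $Z$ is compact, $g$ and $d\omega/d\tau$ are bounded. Thus $\chi=w+A^{\rm T}\omega$ satisfies $d\chi/d\tau=-\chi+\mathcal O(1)$ and is bounded. With $\tilde\omega=\omega-\omega(0)$, this means $A^{\rm T}\tilde\omega=-w+\mathcal O(1)$.

Let $\Pi$ be the orthogonal projector onto the subspace parallel to the affine hull of $Z$. The set $Z$ contains a relative ball of some radius $\delta>0$ about $z^\circ$. Since $\hat z$ maximizes $\langle w,\cdot\rangle-\pi$ over $Z$,
$$\langle w,\hat z-z^\circ\rangle\ge\delta\|\Pi w\|-C.$$
Moreover, $\tilde\omega$ stays in the range of $A\Pi$, on which $\Pi A^{\rm T}$ is injective. Hence, for some $\delta_1>0$,
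$$\frac12\frac{d}{d\tau}\|\tilde\omega\|^2=\langle A^{\rm T}\tilde\omega,\hat z-z^\circ\rangle\le C-\delta\|\Pi A^{\rm T}\tilde\omega\|\le C-\delta_1\|\tilde\omega\|.$$
So $\omega$ is bounded, and then so is $w$.

In logarithmic time, $(e^s(Az-a))'=e^s\epsilon\,\omega'$. For $r\ge2$, the weight $e^s\epsilon$ is nondecreasing. Integration by parts gives $e^s\|Az-a\|\le Ce^s\epsilon$, as required. $\square$

*Proof of Lemma 4:* Put $N=2^m$, and consider the compact convex sets
$$\mathcal C(k)=\{\zeta\in K:\langle\nabla f(k),k-\zeta\rangle\ge\rho f(k)\}.$$
We claim that some $\sigma\in(0,1)$ has the following property: for all $c\in(0,\sigma]$ and all $k_1,\dots,k_N\in S_c$, not necessarily distinct, there are $\zeta_i\in\mathcal C(k_i)$ with
$$\|\zeta_i-\zeta_j\|\le\|k_i-k_j\|/\sigma\qquad\text{for all }i,j.\tag{16}$$
The claim implies that $\mathcal C$ has nonempty values on these sets $S_c$. Lemma 1 then gives the result with $c_0=\sigma$ and $\Lambda=\gamma/\sigma$.

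Suppose the claim is false. The violating tuples form a definable family, so we can select one, $(c(\sigma),k_1(\sigma),\dots,k_N(\sigma))$, definably in $\sigma\in(0,1)$. Since $0<c(\sigma)\le\sigma$, the function $c$ has an order $\alpha\ge1$. Each $f(k_i(\sigma))$ has the same order. Fix $\rho_1\in(\rho,1)$ and, for small $\sigma$, set
$$\tilde\zeta_i=k_i-\frac{\rho_1}\alpha\,\sigma\frac{dk_i}{d\sigma},\qquad\zeta_i=P_K(\tilde\zeta_i).$$
By the chain rule,
$$\langle\nabla f(k_i),k_i-\tilde\zeta_i\rangle=(\rho_1+o(1))f(k_i).\tag{17}$$

Let $\ell\ge0$ be one of the affine inequalities defining $K$. If $\ell(k_i(\sigma))$ vanishes identically near zero, so does $\ell(\tilde\zeta_i)$. Otherwise it has an order $\alpha_1$, and
$$\ell(\tilde\zeta_i)=\ell(k_i)\big(1-\rho_1\alpha_1/\alpha+o(1)\big).$$
This is positive for small $\sigma$ if $\alpha_1\le\alpha$, and it is $o(c)$ if $\alpha_1>\alpha$. Hoffman's bound gives $\|\zeta_i-\tilde\zeta_i\|=o(c)$. Since $\nabla f$ is bounded on $K$ and $f(k_i)\ge c$, (17) implies $\zeta_i\in\mathcal C(k_i)$ for small $\sigma$.

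Each coordinate of $k_i-k_j$ is definable, so $\|\sigma\frac{d}{d\sigma}(k_i-k_j)\|\le C\|k_i-k_j\|$ for small $\sigma$. As $P_K$ is nonexpansive, $\|\zeta_i-\zeta_j\|\le C\|k_i-k_j\|$ with $C$ independent of $\sigma$. Thus (16) holds for small $\sigma$, which is a contradiction. $\square$

*Proof for Example 3:* For $\kappa\in[0,1]$ we have $|u|,|v|\le3$, so the constants of Lemma 3 are uniform in $\kappa$. Add (5) and (6) with $\xi=y$ and $\eta=x-\kappa x^3$. All terms not involving $n_x,n_y$ cancel. On any interval $[s_1,s_2]$ where $0<x,y<3/4$, this gives
$$\int_{s_1}^{s_2}(|n_x|+|n_y|)\,ds\le C\epsilon(s_1).$$
Put $\Sigma=(x+y)/2$ and $d=(x-y)/2$. By (4),
$$2\Sigma'=-\kappa x^3+\epsilon(v-u)'+n_y-n_x,\qquad2d'=-4d+\kappa x^3+\epsilon(v+u)'+n_y+n_x.$$
In the region $\mathcal R=\{\Sigma<3/5,\ |d|<\Sigma/4\}$ we have $0<x,y<3/4$. Hence there is $C_2$, independent of $\kappa$, such that while the trajectory remains in $\mathcal R$ on $[s_1,s]$,
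$$\Sigma(s)\le\Sigma(s_1)+C_2\epsilon(s_1),\tag{18}$$
and, if also $s\le s_1+1$,
$$\max\big\{|\Sigma(s)-\Sigma(s_1)|,\ |d(s)-e^{-2(s-s_1)}d(s_1)|\big\}\le\tfrac\kappa2\max_{[s_1,s]}x^3+C_2\epsilon(s_1).\tag{19}$$

Fix $\delta\in(0,1/100]$ with $(1-5\delta)^3\ge e^{-\beta}$, and then $s_*\geq 0$ with $C_2\epsilon(s_*)\le\delta/27$. For $\kappa=0$ the trajectory is constant. By continuous dependence, for small $\kappa\le\delta$ we have $1/3<\Sigma(s_*)<0.55$ and $|d(s_*)|\le\Sigma(s_*)/8$.

Let $\Sigma_j,d_j$ be the values at $s_*+j$. We show by induction that the trajectory stays in $\mathcal R$ and
$$|d_j|\le\Sigma_j/8,\qquad C_2\epsilon(s_*+j)\le\delta\Sigma_j^3.$$
These bounds hold for $j=0$. Assume them for $j$. On the next unit interval, up to a possible exit from $\mathcal R$, (18) gives $x\le2\Sigma_j$. So the right-hand side of (19) is at most $5\delta\Sigma_j^3$. Also, (18) gives $\Sigma\le\Sigma_0+\delta<3/5$. By the choice of $\delta$, these estimates exclude an exit and imply both bounds for $j+1$.

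In particular, $\Sigma_{j+1}\ge\Sigma_j-5\delta\Sigma_j^3$, so $\Sigma_j^{-2}\le C(1+j)$. Since $x\ge3\Sigma/4$ in $\mathcal R$, we conclude that $x(s)^{-2}\le C(1+s)$ for $s\ge s_*$. Recalling $s=r\log t$ completes the proof. $\square$
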